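# LAST-ITERATE RATES FOR COMPOSITIONS OF AVERAGED OPERATORS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a composition of averaged operators that has a fixed point is iterated, the displacement produced by each factor converges, with square-summable errors. We study the worst-case size of the $n$th error in $\mathbb R^d$, the operators being allowed to depend on $n$. For two firmly nonexpansive factors, the optimal exponent of decay is shown to be $1/4+1/d+O(d^{-3/2})$, and the dimension-free order $n^{-1/4}$ is attained exactly when $d$ is at least of order $\log n$. For the Peaceman-Rachford method with a constant step size and one strongly monotone operator, the optimal exponent is $4/d+O(d^{-2}\log d)$. In that case the lower bound is realized by a single problem in each dimension $d\ge2$.

**Keywords:** Averaged operator; Convergence rate; Douglas-Rachford method; Forward-backward method; Lower bound; Peaceman-Rachford method.

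## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. For $\alpha\in\,]0,1[$, let $\mathcal A(\alpha)$ be the class of operators $(1-\alpha)\mathrm{Id}+\alpha R$, where $R\colon\mathcal H\to\mathcal H$ is nonexpansive. These operators are called averaged, and firmly nonexpansive when $\alpha=1/2$. Combettes [2] analyzed a range of methods for monotone inclusions as iterations of compositions of such operators. We consider the stationary, error-free form of that scheme.

**Algorithm 1.1** Take $T_1,\dots,T_m\in\mathcal A(\alpha)$, $\lambda\in\,]0,1]$, and $x_0\in\mathcal H$, and iterate
$$x_{n+1}=x_n+\lambda(T_1\cdots T_mx_n-x_n).\tag{1.1}$$

Suppose that $z$ is a fixed point of $T_1\cdots T_m$, and set
$$D_i=(\mathrm{Id}-T_i)T_{i+1}\cdots T_m,\qquad r_n=\max_{1\le i\le m}\|D_ix_n-D_iz\|.\tag{1.2}$$
In a common zero problem, $r_n$ is the largest residual of an individual resolvent. In the forward-backward method for $0\in Ax+Bx$, it controls the dual error $\|Bx_n-Bz\|$. The estimate on which [2] rests, namely its Theorem 3.1(ii), gives $\sum_n r_n^2<+\infty$. Hence $\min_{s\le n}r_s=o(n^{-1/2})$. Our purpose is to find how far this can be strengthened to a bound on $r_n$ itself.

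Since $r_n^2$ is bounded by a multiple of $\|x_n-z\|^2-\|x_{n+1}-z\|^2$, and since $\|x_{n+1}-x_n\|=o(n^{-1/2})$, one always has $r_n=o(n^{-1/4})$. This argument appears in [9, Theorem 3.2] for cyclic projections. Davis and Yin [4, Theorem 2.1], [5, Section 1.2] obtained the same two exponents, $1/2$ for the best iterate and $1/4$ for the last, for splitting methods with a strongly monotone term. They leave the gap open in [4], and their last-iterate bound excludes the Peaceman-Rachford method. These estimates do not involve the dimension.

We show that neither exponent is the right one in $\mathbb R^d$. Let $\varrho(n,d)$ be the supremum of $r_n$ over all instances of Algorithm 1.1 with
$$\mathcal H=\mathbb R^d,\quad m=2,\quad\alpha=1/2,\quad\lambda=1,\quad\|x_0-z\|\le1.\tag{1.3}$$
Our main result (Corollary 4.7) is that there is an absolute constant $K$ such that, for all large $d$ and all $n\ge1$,
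$$c_d\,n^{-\frac14-\frac1d-\frac K{d^{3/2}}}\le\varrho(n,d)\le C_d\,n^{-\frac14-\frac1d+\frac{K\log d}{d^2}},\tag{1.4}$$
where $c_d,C_d>0$ depend only on $d$. In the lower bound, $T_2$ is the projector onto a half-space and the two factors have a common fixed point. The upper bound extends to all $m$, $\alpha$, and $\lambda$. It is derived from a theorem on nonexpansive operators that need not be averaged, which also gives the rate $n^{-4/d+O(d^{-2}\log d)}$ for the Peaceman-Rachford method with a strongly monotone operator. An example shows that the coefficient $4$ cannot be increased.

Section 2 collects the tools, in particular a description of the frequencies present in a nonexpansive orbit. The upper bounds are proved in section 3 and the lower bounds for compositions in section 4. Sections 5 and 6 treat splitting methods.

## 2 Preliminary results

### 2.1 Notation

From now on $\mathcal H=\mathbb R^d$, with scalar product $\langle\cdot\mid\cdot\rangle$. When operators act on $\mathbb C^k$, this space is identified with $\mathbb R^{2k}$. The distance to a nonempty closed convex set $C$ is $d_C$ and its projector is $P_C$. For a maximal monotone operator $A$, we put $J_A=(\mathrm{Id}+A)^{-1}$ and $R_A=2J_A-\mathrm{Id}$. Every firmly nonexpansive operator is of the form $J_A$, and hence every nonexpansive operator is of the form $R_A$ [2, Lemma 2.4].

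The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its arc-length distance. A *window* is a nonempty finite set of consecutive nonnegative integers. The constants implicit in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on the dimension.

### 2.2 Defect operators

**Definition 2.1** A map $\Phi$ from $\mathcal H$ to a Hilbert space is a *defect operator* for $T\colon\mathcal H\to\mathcal H$ if
$$(\forall(x,y)\in\mathcal H^2)\quad\|Tx-Ty\|^2+\|\Phi x-\Phi y\|^2\le\|x-y\|^2.\tag{2.1}$$

**Lemma 2.2** *The following hold.*

(i) *$T\in\mathcal A(\alpha)$ if and only if $\sqrt{(1-\alpha)/\alpha}\,(\mathrm{Id}-T)$ is a defect operator for $T$.*

(ii) *If $T_1,\dots,T_m\in\mathcal A(\alpha)$, then $T_1\cdots T_m\in\mathcal A\big(m/(m-1+1/\alpha)\big)$.*

(iii) *If each $\Phi_i$ is a defect operator for $T_i$, then $(\Phi_iT_{i+1}\cdots T_m)_{1\le i\le m}$ is one for $T_1\cdots T_m$.*

(iv) *If $\Phi$ is a defect operator for $T$ and $\lambda\in\,]0,1]$, then $\sqrt\lambda\,\Phi$ is one for $(1-\lambda)\mathrm{Id}+\lambda T$.*

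(v) *If $\Phi$ is a defect operator for $T$, then $\sum_{s\ge0}\|\Phi T^sx-\Phi T^sy\|^2\le\|x-y\|^2$.*

(vi) *If $0<\mu\le1/4$ and $\omega^2\le\mu/4$, then multiplication by $e^{-\mu+\mathrm i\omega}$ belongs to $\mathcal A(1/3)$.*

*Proof.* (i) and (ii): [2, Lemmas 2.1 and 2.2(iii)]. (iii) and (v): Add the successive inequalities (2.1). (iv): Use the convexity of $\|\cdot\|^2$. (vi): For $\zeta=e^{-\mu+\mathrm i\omega}$ we have $2|1-\zeta|^2\le2(\mu^2+\omega^2)\le\mu\le1-|\zeta|^2$, and (i) applies. □

### 2.3 Frequencies of a nonexpansive orbit

In this subsection $T$ is nonexpansive, $T0=0$, $\|x_0\|\le1$, and $x_s=T^sx_0$. Thus, for every $t\in\mathbb N$,
$$\|x_s\|\ \text{ and }\ \|x_{s+t}-x_s\|\ \text{ are nonincreasing in }s.\tag{2.2}$$
It is classical that $T$ acts isometrically on the cluster set of the orbit [3, 6], so that the limiting motion has at most $d/2$ nontrivial frequencies. We need a finite-time version in which one set of frequencies serves for all windows. The use of (2.2) to control the diagonals of the Gram matrix comes from nonlinear ergodic theory [1].

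For a window $I$ and a Borel set $E\subset\mathbb T$, put
$$\widehat x_I(\theta)=\sum_{s\in I}e^{\mathrm is\theta}x_s\in\mathbb C^d,\qquad M_I(E)=\frac1{|I|}\int_E\widehat x_I(\theta)\,\widehat x_I(\theta)^*\,\frac{d\theta}{2\pi},\qquad\mu_I=\operatorname{tr}M_I.$$
The matrices $M_I(E)$ are positive semidefinite. The measure $\mu_I$ is symmetric, has mass at most $1$, and satisfies
$$(\forall t\in\mathbb Z)\quad\int e^{\mathrm it\theta}\,d\mu_I=\frac1{|I|}\sum_{s\in I,\ s+t\in I}\langle x_s\mid x_{s+t}\rangle.\tag{2.3}$$

**Lemma 2.3** *Let $\varepsilon>0$ and $\Lambda=200d^2/\varepsilon^2$. There do not exist $d+1$ pairs $(I_i,E_i)$ such that $\mu_{I_i}(E_i)\ge\varepsilon$ for every $i$ and $\operatorname{dist}(E_i,E_j)\ge\Lambda/\min\{|I_i|,|I_j|\}$ whenever $i\ne j$.*

*Proof.* Suppose otherwise, and let $(I,E)$ and $(I',E')$ be two of the pairs. Define $g(s,t)=\langle x_s\mid x_t\rangle$ on $I\times I'$ and $g=0$ elsewhere on $\mathbb Z^2$. By polarization and (2.2), the total variation of $g$ along each diagonal is at most $5$. Moreover, $|g|\le1$ and at most $|I|+|I'|$ diagonals meet $I\times I'$. Hence, for every integer $h\ge1$, Parseval's identity yields
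$$\iint|e^{\mathrm ih(\theta-\theta')}-1|^2\,|\widehat x_I(\theta)^*\widehat x_{I'}(\theta')|^2\,\frac{d\theta\,d\theta'}{4\pi^2}=\sum_{s,t}|g(s+h,t+h)-g(s,t)|^2\le10h(|I|+|I'|).$$
Put $\rho=\operatorname{dist}(E,E')\le\pi$ and $H=\lceil2\pi/\rho\rceil\le3\pi/\rho$. On $E\times E'$, the average of $e^{\mathrm ih(\theta-\theta')}$ over $1\le h\le H$ has modulus at most $\pi/(H\rho)\le1/2$. The average of $|e^{\mathrm ih(\theta-\theta')}-1|^2$ is therefore at least $1$, and
$$\operatorname{tr}\big(M_I(E)M_{I'}(E')\big)\le\frac{10H(|I|+|I'|)}{|I||I'|}\le\frac{60\pi}\Lambda<\frac{\varepsilon^2}{d^2}.$$
Let $P_i$ be $M_{I_i}(E_i)$ divided by its trace, and let $P=\sum_iP_i$. Then $\operatorname{tr}P_i^2\le1$, and $\operatorname{tr}P_iP_j<d^{-2}$ for $i\neq j$. We reach the contradiction
$$\frac{(d+1)^2}d=\frac{(\operatorname{tr}P)^2}d\le\operatorname{tr}P^2<d+1+\frac{d(d+1)}{d^2}=\frac{(d+1)^2}d.\qquad\square$$

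**Lemma 2.4** *Let $N\in\mathbb N$, $\varepsilon>0$, and $\Lambda=200d^2/\varepsilon^2$. There exists a set $\Theta=\{0,\pi,\pm\theta_1,\dots,\pm\theta_k\}\subset\mathbb T$, with $0\le k\le d/2$, such that every window $I\subset[0,N]$ satisfies*
$$\mu_I\big\{\theta\mid\operatorname{dist}(\theta,\Theta)>4\Lambda/|I|\big\}\le4(d+1)\varepsilon.\tag{2.4}$$

*Proof.* Put $\rho_I=\Lambda/|I|$. Call $(I,\theta)$ heavy if $I\subset[0,N]$ and the closed arc with center $\theta$ and radius $\rho_I$ has $\mu_I$-measure at least $\varepsilon$. Start from $\Theta=\{0,\pi\}$. As long as some heavy pair satisfies $\operatorname{dist}(\theta,\Theta)\ge3\rho_I$, choose one with $|I|$ maximal and add $\pm\theta$ to $\Theta$.

The successive radii are nondecreasing. Thus any two of the arcs centered at the added points are at a distance at least equal to the larger of their radii. By Lemma 2.3 and the symmetry of the measures, the process stops after at most $d/2$ steps.

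Now fix $I$. We may assume that $\rho_I<\pi$. Divide $\mathbb T$ into an even number of consecutive arcs of equal length in $[\rho_I,2\rho_I]$. If such an arc meets the set in (2.4), its center is farther than $3\rho_I$ from $\Theta$, so its measure is less than $\varepsilon$. If (2.4) failed, the arcs of this kind with one given parity would have total measure at least $2(d+1)\varepsilon$. From them we could form $d+1$ disjoint groups, each of measure in $[\varepsilon,2\varepsilon[$. These groups are at mutual distance at least $\rho_I$, contrary to Lemma 2.3. □

## 3 Upper bounds

Set
$$a_d=\max_{L\in\mathbb N,\,L\ge1}\ \frac{4-2^{1-L}}{d+24L+32}.\tag{3.1}$$
The choice $L=\lceil\log_2d\rceil$ shows that $a_d=4/d+O(d^{-2}\log d)$.

**Theorem 3.1** *There is a constant $K_d$ such that, whenever $\Phi$ is a defect operator for $T\colon\mathbb R^d\to\mathbb R^d$, $Tz=z$, and $x_n=T^nx_0$,*
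$$(\forall n\in\mathbb N)\quad\|\Phi x_n-\Phi z\|\le K_d\,\|x_0-z\|\,(n+1)^{-a_d}.$$

The orbit returns to within about $\ell$ of its position at a set of times of density about $\ell^{d/2}$. The proof combines these returns to obtain an accuracy close to $\ell^2$.

*Proof.* After a translation and a dilation, we may assume that $z=0$, $\Phi0=0$, and $\|x_0\|\le1$. Let $L$ achieve the maximum in (3.1) and put
$$\ell=(n+1)^{-2/(d+24L+32)}.$$
We must show that $\|\Phi x_n\|\lesssim\ell^{2-2^{-L}}$. Since $\|\Phi x_n\|\le1$, we may assume that $\ell$ is smaller than a constant depending on $d$. Take $\Theta$ from Lemma 2.4 with $N=2n$ and $\varepsilon=\ell^4$, so that $\Lambda\lesssim\ell^{-8}$.

Let $u(s)\in[0,2\pi[^k$ represent $(s\theta_j)_{1\le j\le k}$ modulo $2\pi$. Divide $[0,2\pi[^k$ into at most $(7/\ell)^k$ cubes of side at most $\ell$. Sort the integers $0\le s<n$ by their parity and by the cube containing $u(s)$. The largest class $S$ satisfies
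$$|S|\ge\tfrac n2(\ell/7)^{d/2}\ge(n+1)\ell^{d/2+1}=\ell^{-12L-15}.\tag{3.2}$$
For $t=s'-s\in S-S$, the vector $v(t)=u(s')-u(s)$ is the representative of $(t\theta_j)_j$ in $[-\ell,\ell]^k$. Thus the elements of $S-S$, and their differences, lie in the Bohr set
$$\mathcal B=\{t\in2\mathbb Z\mid(\forall j)\ \operatorname{dist}(t\theta_j,2\pi\mathbb Z)\le2\ell\}.$$

For a real number $W>0$, let $b(W)$ be the largest number of points of $S$ in a half-open interval of length $W$. The function $b$ is nondecreasing, takes all the values $1,\dots,|S|$, and satisfies
$$b(W)\le W+1,\qquad b(W)\le\lceil W/W'\rceil\,b(W').$$
For $W\le n$, put
$$\Omega(W)=\ell^2+\max\big|\langle x_{s+h}\mid x_{s'+h}\rangle-\langle x_s\mid x_{s'}\rangle\big|,$$
where the maximum is over $h\geq0$ and $s,s',s+h,s'+h\in[n-W,n+W]$.

In Steps 1 and 2, we fix $W\le n$ with $b(W)\ge\ell^{-12}$ and put $V=\ell^{10}W$. Let $I$ and $I'$ be the sets of integers in $[n-W,n-W/2]$ and $[n+W/2,n+W]$, respectively. They have the same cardinality, which is at least $W/3$. Define
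$$\psi_I(t)=\int|e^{\mathrm it\theta}-1|^2\,d\mu_I,$$
and define $\psi_{I'}$ likewise.

*Step 1.* We claim that, if $t\in\mathcal B\cap[0,V]$ and $|s-n|\le W/2$, then
$$\big|\,\|x_{s+t}-x_s\|^2-\psi_I(t)\,\big|\lesssim\ell^2\,\Omega(W).\tag{3.3}$$
By (2.3), $\psi_I(t)$ differs by $O(t/|I|)$ from the average of $\|x_{s'+t}-x_{s'}\|^2$ over $s'\in I$, and likewise for $I'$. Hence (2.2) yields
$$\psi_{I'}(t)-O(\ell^{10})\le\|x_{s+t}-x_s\|^2\le\psi_I(t)+O(\ell^{10}).\tag{3.4}$$

Call $\theta$ regular if $\operatorname{dist}(\theta,\Theta)\le4\Lambda/|I|$. The other points form a set of $\mu_I$-measure $\lesssim\ell^4$. To each regular $\theta$ there corresponds $\bar\theta\in\Theta$ such that
$$\operatorname{dist}(t'\theta,t'\bar\theta)\lesssim\ell^2\quad\text{for all integers }|t'|\le V.\tag{3.5}$$
In particular, $t\theta$ lies within $3\ell$ of $2\pi\mathbb Z$.

Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. Let $\Gamma$ be the $2\pi$-periodic function given by $|e^{\mathrm i\xi}-1|^2\chi(\xi/\ell)$ for $|\xi|\le\pi$. Since $\|\Gamma\|_{L^1}\lesssim\ell^3$ and $\|\Gamma''\|_{L^1}\lesssim\ell$, its $j$th Fourier coefficient is $O(\min\{\ell^3,\ell/j^2\})$. The sum of the moduli of these coefficients is therefore $O(\ell^2)$. By (2.3), corresponding Fourier coefficients of $\mu_I$ and $\mu_{I'}$ differ by at most $\Omega(W)$. Consequently,
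$$\psi_I(t)\le\int\Gamma(t\theta)\,d\mu_I+O(\ell^4)\le\int\Gamma(t\theta)\,d\mu_{I'}+O(\ell^2\Omega(W))\le\psi_{I'}(t)+O(\ell^2\Omega(W)),$$
with constants depending only on $d$. Together with (3.4), this proves (3.3).

*Step 2.* We claim that there exists $W'\in\,]0,W]$ such that
$$b(W')\ge\ell^{12}\,b(W)\quad\text{and}\quad\Omega(W')\lesssim\ell\sqrt{\Omega(W)}.\tag{3.6}$$
We have $b(V)\ge\ell^{10}b(W)/2$. Choose $V'<V$ with $b(V')=\lfloor\ell\, b(V)/(2d)\rfloor\ge1$, and put $W'=V'/2$. Then $b(W')\ge\ell^{11}b(W)/(16d)$, which gives the first assertion.

Selecting points from left to right in an interval that realizes $b(V)$, we obtain a set $S'\subset S$ with at least $b(V)/b(V')\ge2d/\ell$ elements whose positive differences lie in $[V',V]$. Let $w$ be the point of least norm in the convex hull of the vectors $v(t)$, where $t$ ranges over these differences. If $w\ne0$, the numbers $\langle u(s)\mid w\rangle/\|w\|$, $s\in S'$, lie in an interval of length $d\ell$, so two of them differ by at most $\ell^2$. For the corresponding difference $t$,
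$$\|w\|\le\langle v(t)\mid w\rangle/\|w\|\le\ell^2.$$
Hence there is a probability vector $(p_t)$, supported in $(S-S)\cap[V',V]$, such that $\|\sum_tp_tv(t)\|\le\ell^2$. Taylor's formula gives $|\sum_tp_te^{\mathrm it\bar\theta}-1|\le2\ell^2$ for every $\bar\theta\in\Theta$. By (3.5),
$$\int\Big|\sum_tp_te^{\mathrm it\theta}-1\Big|^2d\mu_I\lesssim\ell^4.\tag{3.7}$$

Now let $|s-n|\le W'$. We have
$$\Big\|\sum_tp_tx_{s+t}-x_s\Big\|^2=\sum_tp_t\|x_{s+t}-x_s\|^2-\frac12\sum_{t,t'}p_tp_{t'}\|x_{s+t}-x_{s+t'}\|^2.\tag{3.8}$$
Estimate (3.3) applies to every squared distance on the right. If we replace these by $\psi_I(t)$ and $\psi_I(t-t')$, the right-hand side becomes the integral in (3.7), by the same identity in $\mathbb C$. Therefore
$$\Big\|\sum_tp_tx_{s+t}-x_s\Big\|\le\delta,\quad\text{where }\delta\lesssim\ell\sqrt{\Omega(W)}\text{ does not depend on }s.$$
Let $s,s',h$ be as in the definition of $\Omega(W')$. Then $h\le V'\le t$ whenever $p_t>0$, and (2.2) implies that
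$$\|x_{s+h}-x_{s'+h}\|\le\|x_s-x_{s'}\|\le2\delta+\sum_tp_t\|x_{s+t}-x_{s'+t}\|\le2\delta+\|x_{s+h}-x_{s'+h}\|.$$
Similarly, $\|x_{s+h}\|\le\|x_s\|\le\delta+\|x_{s+h}\|$. Polarization gives $\Omega(W')\le\ell^2+6\delta$, and (3.6) follows because $\Omega(W)\ge\ell^2$.

*Step 3.* Start from $W=n$, for which $b(W)=|S|$ and $\Omega(W)\le3$. By (3.2), we can apply Step 2 $L$ times. We arrive at a number $W$ such that
$$b(W)\ge\ell^{-15}\quad\text{and}\quad\Omega(W)\lesssim\ell^{2-2^{1-L}}.$$
For $V=\ell^{10}W$, the set $\mathcal B\cap[0,V]$ has at least $b(V)\ge\ell^{-4}$ elements. Since $\sum_s\|\Phi x_s\|^2\le1$, one of them, say $t$, satisfies $\|\Phi x_{n+t}\|\le\ell^2$. Finally, (2.1) and (3.3), used at $s=n$ and $s=n+1$, give
$$\|\Phi x_{n+t}-\Phi x_n\|^2\le\|x_{n+t}-x_n\|^2-\|x_{n+1+t}-x_{n+1}\|^2\lesssim\ell^{4-2^{1-L}}.$$
Thus $\|\Phi x_n\|\lesssim\ell^{2-2^{-L}}$. □

A plain recurrence argument gives about a quarter of this exponent for large $d$, but with an absolute constant.

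**Proposition 3.2** *In the setting of Theorem 3.1, $\|\Phi x_n-\Phi z\|\le9\,\|x_0-z\|\,(n+1)^{-1/(d+2)}$.*

*Proof.* Normalize as above and suppose that $\eta=\|\Phi x_n\|\in\,]0,1]$. The unit ball is covered by at most $(9/\eta)^d$ balls of radius $\eta/4$. One of them contains $x_s$ for at least $(n+1)(\eta/9)^d$ indices $s\le n$. Subtracting the smallest such index and using (2.2), we get as many integers $t\ge0$ with $\|x_{n+t}-x_n\|\le\eta/2$. For each of these, $\|\Phi x_{n+t}\|\ge\eta/2$. Lemma 2.2(v) yields $(n+1)(\eta/9)^d\eta^2/4\le1$. □

**Corollary 3.3** *Let $(K,a)$ be either $(K_d,a_d)$ or $(9,1/(d+2))$. In the setting of Theorem 3.1, suppose that $T\in\mathcal A(\alpha)$ and put $\kappa=\alpha/(1-\alpha)$. Then*
$$(\forall n\ge1)\quad\|\Phi x_n-\Phi z\|\le\big(2K+\sqrt{2\kappa}\big)\|x_0-z\|\,n^{-(1+a)/4}.\tag{3.9}$$
*In particular, Algorithm 1.1 in $\mathbb R^d$ satisfies $r_n\le K'\|x_0-z\|\,n^{-(1+a_d)/4}$, where $K'$ depends only on $d$, $m$, $\alpha$, and $\lambda$.*

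*Proof.* Assume that $\|x_0-z\|=1$, and put $\phi_s=\Phi x_s-\Phi z$ and $h=\lceil n^{(1-a)/2}\rceil$. By Lemma 2.2(iii), $(\Phi T^j)_{0\le j<h}$ is a defect operator for $T^h$. Apply Theorem 3.1 or Proposition 3.2 to the orbit of $T^h$ that starts at $x_{n\bmod h}$. This gives
$$\Big(\sum_{0\le j<h}\|\phi_{n+j}\|^2\Big)^{1/2}\le K(h/n)^a\le2Kn^{-a/2}.$$
On the other hand, Lemma 2.2(i), Lemma 2.2(v), and (2.2) give
$$\sum_{s\ge n}\|\phi_{s+1}-\phi_s\|^2\le\|x_{n+1}-x_n\|^2\le\kappa/n.$$
Comparing $\phi_n$ with the smallest of $\phi_n,\dots,\phi_{n+h-1}$, we obtain $\|\phi_n\|\le2Kn^{-a/2}h^{-1/2}+\sqrt{h\kappa/n}$, whence (3.9).

For the last assertion, the operator iterated in (1.1) is averaged, and Lemma 2.2 shows that $\sqrt{\lambda(1-\alpha)/\alpha}\,(D_i)_{1\le i\le m}$ is a defect operator for it. □

**Remark 3.4 (Affine operators)** Suppose that $T$ and $\Phi$ are affine, with linear parts $Q$ and $P$. Then $\|PQ^s\|$ is nonincreasing in $s$, and summing Lemma 2.2(v) over an orthonormal basis gives $\sum_s\|PQ^s\|^2\le d$. Hence
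$$\|\Phi x_n-\Phi z\|\le\|x_0-z\|\sqrt{d/(n+1)}.$$
In a fixed dimension, exponents below $1/2$ are therefore a nonlinear phenomenon.

## 4 Lower bounds

### 4.1 Preliminaries

A *test problem* in $\mathbb R^d=\mathbb R^{d-1}\times\mathbb R$ consists of a firmly nonexpansive operator $F$ on $\mathbb R^{d-1}$ with $F0=0$, and of a closed half-space $C\subset\mathbb R^d$ containing $0$. We attach to it the operators
$$T_1(x,\xi)=(Fx,0)\quad\text{and}\quad U(x,\xi)=(2Fx-x,0),\tag{4.1}$$
which are firmly nonexpansive and nonexpansive, respectively. The problem *has residual $\delta$ at time $n$* if, for each of
$$T=T_1P_C\quad\text{and}\quad T=\tfrac12(\mathrm{Id}+UP_C),\tag{4.2}$$
some $x_0$ in the unit ball satisfies $d_C(T^nx_0)\ge\delta$. Taking $T_2=P_C$ and $z=0$ in (1.2), we then have $\varrho(n,d)\ge\delta$. The second operator in (4.2) will serve in section 5.

Our first lemma reduces matters to finding an orbit along which a linear functional sets a late and abrupt record.

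**Lemma 4.1** *Let $F$ be firmly nonexpansive on a Euclidean space of dimension less than $d$, with $F0=0$. Let $h\ge1$ and $N\ge n+h$ be integers. Suppose that vectors $q,\nu$ and numbers $b\ge0$, $\eta>0$ satisfy*
$$\langle F^sq\mid\nu\rangle\le b\quad(0\le s\le N-h),\qquad\langle F^Nq\mid\nu\rangle\ge b+\eta.$$
*Then some test problem in $\mathbb R^d$ has residual $\eta/(2\sqrt h\,\|q\|\|\nu\|)$ at time $n$. Its operator $T_1$ is linear if $F$ is.*

*Proof.* By rescaling and adding zero coordinates, we may assume that $\|q\|=\|\nu\|=1$ and that $F$ acts on $\mathbb R^{d-1}$. Put $\varepsilon=h^{-1/2}$ and
$$C=\big\{(x,\xi)\mid\varepsilon\langle x\mid\nu\rangle+\sqrt{1-\varepsilon^2}\,\xi\le\varepsilon b\big\}.$$
Under either operator in (4.2), the orbit of $(q,0)$ has the form $(y_s,0)$, where
$$\delta_s:=d_C(y_s,0)=\varepsilon\max\{0,\langle y_s\mid\nu\rangle-b\}\quad\text{and}\quad\|y_{s+1}-Fy_s\|\le\varepsilon\delta_s.$$
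By induction, $\delta_s=0$ for $s\le N-h$. Let $\delta=\delta_j$ be the largest of $\delta_{N-h+1},\dots,\delta_N$. Then $\|y_N-F^Nq\|\le\varepsilon h\delta$, so that
$$\delta\ge\delta_N\ge\varepsilon(\eta-\varepsilon h\delta)=\varepsilon\eta-\delta.$$
Since $j\ge n$, the starting point $(y_{j-n},0)$ has the required property. □

The next lemma is proved by a standard union bound.

**Lemma 4.2** *Let $k\ge1$, $\ell\in\,]0,1/50]$, and $M=(50\ell)^{-k}$. There exist $\theta_1,\dots,\theta_k\in[2\ell,4\ell]$ such that*
$$(\forall s\in[1,M])\quad g(s):=\Big(\frac1k\sum_{j=1}^k\sin^2(\theta_js)\Big)^{1/2}\ge\ell.$$

*Proof.* The inequality is automatic for $1\le s\le\pi/(8\ell)$. Choose the $\theta_j$ independently and uniformly, and let $s\ge\pi/(8\ell)$. Then $\theta_js$ is uniform on an interval of length at least $\pi/4$. Hence
$$\mathbb E\,e^{-\sin^2(\theta_js)/(4\ell^2)}\le\frac4\pi\int_{-\pi/2}^{\pi/2}e^{-\xi^2/(\pi\ell)^2}d\xi\le4\sqrt\pi\,\ell.$$
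Markov's inequality gives $\mathbb P(g(s)\le2\ell)\le(4e\sqrt\pi\,\ell)^k\le(20\ell)^k$. The interval $[\pi/(8\ell),M]$, if nonempty, contains a $1/4$-net with at most $2M$ points. Since $2M(20\ell)^k<1$, some choice satisfies $g>2\ell$ on this net. It remains to note that $g$ is $4\ell$-Lipschitz. □

**Lemma 4.3** *Let $k\ge1$ and $1\le h\le N$ be integers, and put $\eta=50^{-3}(h/N)^{2/(k+2)}$. Suppose that $N\ge16$ and $h\ge N^{k/(2k+2)}$. There exist a linear operator $Q\in\mathcal A(1/3)$ on $\mathbb R^{2k+1}$ and vectors $q,\nu$, with $\|q\|\le1=\|\nu\|$ and $\langle Q^Nq\mid\nu\rangle=1/200$, such that*
$$f(t)=\langle Q^Nq-Q^{N-t}q\mid\nu\rangle\qquad(t=0,\dots,N)$$
*has the following properties.*

(i) *$f(t)\ge t/(200N)$ for every $t$.*

(ii) *$f(t)\ge\eta+t/(200N)$ if $t\ge h$.*

(iii) *$f(t)\le10^5\,\eta\, t/h$ if $t\le h$.*

*Proof.* Put $\ell=(h/N)^{1/(k+2)}/50$, so that $200\eta=4\ell^2$. Take $M$ and $(\theta_j)$ from Lemma 4.2, and put $\omega_j=2\theta_j/h$. On $\mathbb C^k\times\mathbb R$, define
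$$Q(\zeta,\xi)=\big((e^{-1/N+\mathrm i\omega_j}\zeta_j)_{j},\ e^{-4/N}\xi\big).$$
The assumption on $h$ gives $\omega_j\le8\ell/h\le1/(2\sqrt N)$. Hence $Q\in\mathcal A(1/3)$ by Lemma 2.2(vi). With $\mathbf u=k^{-1/2}(1,\dots,1)$, set
$$\nu=\tfrac1{\sqrt2}(\mathbf u,-1),\qquad q=\tfrac{\sqrt2}{200}\,Q^{-N}(2\mathbf u,1).$$
Then $\|q\|\le e^4\sqrt{10}/200<1$ and $\langle Q^Nq\mid\nu\rangle=1/200$. Writing $\rho=e^{t/N}\in[1,e]$, we compute
$$200f(t)=4\rho\,g(t/h)^2+\rho^4-2\rho+1\ge4g(t/h)^2+2t/N.$$
This proves (i), as well as (ii) for $h\le t\le Mh$. If $t>Mh$, then $t/N>2500\ell^2$ and (ii) holds again. Finally, if $t\le h$, then $g(t/h)^2\le16\ell^2t/h$ and $\rho^4-2\rho+1\le e^4t/N\le2500e^4\ell^2t/h$, which gives (iii). □

### 4.2 A linear operator and a half-space

**Proposition 4.4** *There is an absolute constant $c>0$ such that, for all $d\ge4$ and $n\ge1$, some test problem in $\mathbb R^d$ with $T_1$ linear has residual*
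$$c\,n^{-\frac14-\frac3{4\lfloor d/2\rfloor}}$$
*at time $n$.*

*Proof.* Apply Lemma 4.3 with $k=\lfloor d/2\rfloor-1$, $N=16n$, and $h=\lceil N^{k/(2k+2)}\rceil$. Then $N\geq n+h$ and $\eta\ge50^{-3}N^{-1/(k+1)}$. Lemma 4.1, with $F=Q$ and $b=1/200-\eta$, gives a residual of at least
$$\frac\eta{2\sqrt h}\ge\frac{50^{-3}}{2\sqrt2}\,N^{-\frac14-\frac3{4(k+1)}}.\qquad\square$$

In $\mathbb R^8$ the exponent is $7/16$, so a uniform bound of order $n^{-1/2}$ already fails there.

### 4.3 Main result

Proposition 4.4 gives the exponent $1/4+3/(2d)+O(d^{-2})$. To match Corollary 3.3, we make the record more abrupt by adding small, fast oscillations. An averaged operator damps such oscillations long before time $n$, so they cannot be stored in the starting point. The next lemma creates them late, as harmonics of a slow rotation.

**Lemma 4.5** *For every integer $L\ge1$ there is $c>0$ with the following property. Let $N_1,h_1,p_1,\dots,p_L$ be positive integers such that $\sqrt{N_1}\le h_1\le cN_1$ and $p_j\le\sqrt{N_1/h_1}$ for every $j$, and put $\omega=1/(2\sqrt{N_1})$. Then there exist a firmly nonexpansive operator $F$ on $\mathbb R^{4L+3}$ with $F0=0$, vectors $q',\nu'$ with $\|q'\|\le2$ and $\|\nu'\|=\sqrt L$, and an integer $N\in[N_1-h_1,N_1]$ such that*
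$$\langle F^sq'\mid\nu'\rangle=A_s\sum_{j=1}^L\frac{\cos\big(p_j\omega(N-s)\big)}{p_j}\qquad(0\le s\le N),\tag{4.3}$$
*where $0\le A_s\le A_N$ and $A_N\ge c\,(h_1/N_1)^{2/(L+2)}$.*

*Proof.* Take $Q,q,\nu,\eta,f$ from Lemma 4.3 with $(k,h,N)=(L,h_1,N_1)$. By decreasing $c$, we can make $h_1\ge1/c$ as large, and $\eta$ as small, as needed. On $\mathcal G=\mathbb R^{2L+1}\times\mathbb C$, put
$$Q_1(y,\zeta)=(Qy,\,e^{-1/N_1+\mathrm i\omega}\zeta),\qquad\varphi(y,\zeta)=\langle y\mid\nu\rangle+|\zeta|.$$
Let $X_0=(q,1/200)$, $\bar X_s=Q_1^sX_0$, and $\beta=\varphi(\bar X_{N_1})\ge1/200$. The modulus of the last coordinate of $\bar X_s$ decreases by at most $1/(200N_1)$ at each step. Lemma 4.3 therefore gives
$$\begin{cases}\varphi(\bar X_s)\le\beta,&0\le s\le N_1;\\ \varphi(\bar X_s)\le\beta-\eta,&0\le s\le N_1-h_1;\\ \varphi(\bar X_s)\ge\beta-\eta/2,&N_1-10^{-6}h_1\le s\le N_1.\end{cases}\tag{4.4}$$

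*The operator.* Let $Z=\{\varphi\le\beta-\eta\}$, a closed convex set containing $0$, and let $\mu=1/h_1$. Define $\Xi\colon\mathcal G\to\mathbb C^L$ by
$$\Xi(y,re^{\mathrm i\xi})=L^{-1/2}\big(re^{\mathrm ip_j\xi}/p_j\big)_{1\le j\le L}\qquad(r\ge0).$$
This map is nonexpansive, because
$$|re^{\mathrm ip\xi}-r'e^{\mathrm ip\xi'}|^2=(r-r')^2+4rr'\sin^2\tfrac{p(\xi-\xi')}2\le p^2|re^{\mathrm i\xi}-r'e^{\mathrm i\xi'}|^2$$
for every integer $p\ge1$. Since $P_Z$ is firmly nonexpansive, the operator
$$R(X,w)=\big(P_ZX,\ \Xi(X-P_ZX)\big)$$
is nonexpansive on $\mathcal G\times\mathbb C^L$. Let $Q_2=\operatorname{diag}(e^{-\mu+\mathrm ip_j\omega})$ and
$$F=(Q_1\times Q_2)\circ\big((1-\mu)\mathrm{Id}+\mu R\big).$$
The first factor belongs to $\mathcal A(1/3)$ by Lemma 2.2(vi), and so does the second since $\mu\le1/4$. By Lemma 2.2(ii), $F$ is firmly nonexpansive. Clearly $F0=0$. Put $q'=(X_0,0)$, $(X_s,w_s)=F^sq'$, and $\delta_s=d_Z(X_s)$.

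*The phases.* The sequence $(X_s)$ is an orbit of the nonexpansive operator $Q_1((1-\mu)\mathrm{Id}+\mu P_Z)$. By (4.4), the points $(1-\eta/\beta)\bar X_s$, $s\le N_1$, lie in $Z$, so they form another orbit of this operator. Hence
$$\delta_s\le\|X_s-(1-\eta/\beta)\bar X_s\|\le400\eta\qquad(s\le N_1).$$
For small $\eta$, the last coordinate $\zeta_s$ of $X_s$ thus satisfies $|\zeta_s|>\delta_s$. It follows that $\varphi$ is differentiable at $P_ZX_s$, and the optimality condition for the projection gives
$$X_s-P_ZX_s=\frac{\delta_s}{\sqrt2}\Big(\nu,\frac{\zeta_s}{|\zeta_s|}\Big).$$
By induction, $\zeta_s/|\zeta_s|=e^{\mathrm i\omega s}$ and $w_s=A_s(e^{\mathrm ip_j\omega s}/p_j)_j$ for $s\le N_1$, where
$$A_0=0,\qquad A_{s+1}=e^{-\mu}\big((1-\mu)A_s+\mu\delta_s/\sqrt{2L}\big).\tag{4.5}$$

*The amplitudes.* By (4.4), $\delta_s=A_s=0$ for $s\le N_1-h_1$. Put $\Sigma=\mu\sum_{s<N_1}\delta_s$, so that $\|X_s-\bar X_s\|\le\Sigma$ for $s\le N_1$. Since $\varphi$ is $\sqrt2$-Lipschitz, the last line of (4.4) gives $\delta_s\ge\eta/3-\Sigma$ for $\lfloor10^{-6}h_1\rfloor$ indices $s<N_1$. Summing over these indices, we get $\Sigma\gtrsim\eta$. Then (4.5) yields
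$$A_{N_1}\ge\big(e^{-\mu}(1-\mu)\big)^{h_1}\,\Sigma/\sqrt{2L}\gtrsim\eta.$$
Let $N$ maximize $A_s$ over $0\le s\le N_1$. Then $N>N_1-h_1$, and (4.3) holds with $\nu'=\big(0,(e^{\mathrm ip_j\omega N})_j\big)$. □

**Theorem 4.6** *Let $k\ge4$, $L\ge1$, and $d\ge2k+4L+5$ be integers. There is $c_d>0$ such that, for every $n\ge1$, some test problem in $\mathbb R^d$ has residual*
$$c_d\,n^{-\frac14-\frac{1+9/L}{2k+2}}$$
*at time $n$.*

*Proof.* A residual attained at some time is attained at every earlier time by restarting the orbit. We may therefore assume that $n$ is large. Put
$$\tau=n^{1/(2k+2)},\quad N_1=4n,\quad\omega=\frac1{2\sqrt{N_1}},\quad h_1=\lceil n\tau^{-4}\rceil,\quad h_2=\big\lceil N_1^{k/(2k+2)}\big\rceil\asymp\frac{\sqrt n}\tau,$$
and
$$t_j=h_2\,\tau^{2^{1-j}-1}\quad(1\le j\le L+1),\qquad p_j=\Big\lfloor\frac1{\omega t_j}\Big\rfloor\asymp\tau^{2-2^{1-j}}\quad(1\le j\le L).$$
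Since $k\ge4$ and $\sqrt{N_1/h_1}\asymp\tau^2$, Lemma 4.5 applies. It provides $F,q',\nu'$, an integer $N\in[2n,4n]$, and amplitudes with $A_N\gtrsim\tau^{-8/(L+2)}$. Next, take $Q,q,\nu,f$ from Lemma 4.3 with parameters $(k,h_2,N)$. Then $f\ge0$, and $f(t)\gtrsim\tau^{-2}$ for $t\ge h_2=t_1$.

The operator $Q\times F$ is firmly nonexpansive on $\mathbb R^{2k+4L+4}$. Let $H(s)$ be the scalar product of $(Q\times F)^s(q,q')$ with $(\nu,\nu')$. Then $H(N)\ge1/200$ and, for $0\le t\le N$,
$$H(N)-H(N-t)=f(t)+\sum_{j=1}^L\frac{A_N-A_{N-t}\cos(p_j\omega t)}{p_j}.\tag{4.6}$$
Every term on the right is nonnegative. If $t_{j+1}\le t\le t_j$, then $\tfrac12\tau^{-2^{-j}}\le p_j\omega t\le1$. The $j$th term of the sum is then at least
$$\frac{A_N\big(1-\cos(p_j\om t)\big)}{p_j}\gtrsim A_N\,\tau^{-2^{1-j}}\,\tau^{-2+2^{1-j}}=A_N\,\tau^{-2}.$$
Consequently, there is a number $\eta\asymp\tau^{-2-8/(L+2)}$ such that $H(N)-H(N-t)\ge\eta$ whenever
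$$t\ge h:=\lceil t_{L+1}\rceil\asymp\sqrt n\,\tau^{2^{-L}-2}.$$
For large $n$ we have $b:=H(N)-\eta\ge0$ and $N\ge n+h$. Lemma 4.1 then gives a residual
$$\gtrsim\eta/\sqrt h\asymp n^{-1/4}\,\tau^{-1-8/(L+2)-2^{-L-1}}\ge n^{-1/4}\,\tau^{-1-9/L}.\qquad\square$$

**Corollary 4.7** *The worst-case residual $\varrho$ defined by (1.3) has the following properties.*

(i) *The estimates (1.4) hold for all sufficiently large $d$ and all $n\ge1$.*

(ii) *With the absolute constant $c$ of Proposition 4.4, for all $d\ge4$ and $n\ge1$,*
$$c\,n^{-\frac14-\frac3{2d-2}}\le\varrho(n,d)\le20\,n^{-\frac14-\frac1{4d+8}}.$$
*The upper bound holds for $d<4$ as well.*

(iii) *For a sequence of dimensions $(d_n)$, we have $\liminf n^{1/4}\varrho(n,d_n)>0$ if and only if $\liminf d_n/\log n>0$.*

*Proof.* Under (1.3), $T_1T_2\in\mathcal A(2/3)$ and $(D_1,D_2)$ is a defect operator for $T_1T_2$. The upper bounds in (i) and (ii) thus follow from Corollary 3.3 with $\kappa=2$. For the lower bound in (i), take $L=\lfloor\sqrt d\rfloor$ and $k=\lfloor(d-4L-5)/2\rfloor$ in Theorem 4.6. The lower bound in (ii) follows from Proposition 4.4, and (iii) follows from (ii). □

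By Remark 3.4, affine factors would need a dimension of order at least $\sqrt n$ to reach the order $n^{-1/4}$. One half-space brings this threshold down to $\log n$.

## 5 Douglas-Rachford and Peaceman-Rachford splitting

Let $A$ and $B$ be maximal monotone operators on $\mathbb R^d$. Suppose that $B-\sigma\mathrm{Id}$ is monotone for some $\sigma>0$ and that $A+B$ has a zero $y$, which is then unique. For $\gamma>0$ and $\lambda\in\,]0,1]$, consider the iteration [8], [2, section 5]
$$x_{n+1}=x_n+\lambda(R_{\gamma A}R_{\gamma B}x_n-x_n).\tag{5.1}$$
It is the Douglas-Rachford method for $\lambda=1/2$ and the Peaceman-Rachford method for $\lambda=1$. By [2, Lemma 2.6], $y=J_{\gamma B}z$ for some fixed point $z$ of $R_{\gamma A}R_{\gamma B}$.

**Corollary 5.1** *Under these assumptions, for every $n\ge1$,*
$$\|J_{\gamma B}x_n-y\|\le\frac{\|x_0-z\|}{2\sqrt{\lambda\gamma\sigma}}\times\begin{cases}K_d\,n^{-a_d},&\text{if }\lambda=1;\\[2pt]\big(2K_d+\sqrt{2\lambda/(1-\lambda)}\big)\,n^{-(1+a_d)/4},&\text{if }\lambda<1.\end{cases}$$

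*Proof.* With $\Delta=J_{\gamma B}x-J_{\gamma B}x'$, we have
$$\|x-x'\|^2-\|R_{\gamma B}x-R_{\gamma B}x'\|^2=4\langle\Delta\mid x-x'-\Delta\rangle\ge4\gamma\sigma\|\Delta\|^2.$$
Hence $2\sqrt{\lambda\gamma\sigma}\,J_{\gamma B}$ is a defect operator for the operator iterated in (5.1). Apply Theorem 3.1 and Corollary 3.3. □

For the lower bounds, let $C$ be a closed convex set containing $0$, and let $B$ be the sum of $\mathrm{Id}$ and the subdifferential of the support function of $C$. We may then take $\sigma=1$, and
$$J_B=\tfrac12(\mathrm{Id}-P_C),\qquad R_B=-P_C,\qquad\|J_Bx\|=\tfrac12d_C(x).\tag{5.2}$$

**Remark 5.2 (Douglas-Rachford method)** Given a test problem, define $A$ by $R_Ax=U(-x)$. With $\gamma=1$ and $\lambda=1/2$, (5.1) iterates the second operator in (4.2), and $y=z=0$. By (5.2), the lower bounds of Proposition 4.4 and Theorem 4.6, divided by $2$, hold for $\|J_Bx_n-y\|$. The optimal worst-case exponent for this method is therefore also $1/4+1/d+O(d^{-3/2})$.

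For the Peaceman-Rachford method, a problem independent of $n$ suffices.

**Theorem 5.3** *Let $d\ge2$ and $k=\lfloor d/2\rfloor$. There exist $x_0\in\mathbb R^d$, a maximal monotone operator $A$ with linear graph, and an operator $B$ as in (5.2) such that $y=0$ and the iteration (5.1) with $\gamma=\lambda=1$ satisfies*
$$\limsup_{n\to+\infty}\ n^{2/k}\,\|J_Bx_n-y\|>0.$$

*Proof.* An additional coordinate can be left inactive, so we work in $\mathbb C^k$. Badly approximable vectors exist [10, Chapter II]: there are $\omega\in\mathbb R^k$ and $c>0$ such that $\max_j\operatorname{dist}(t\omega_j,\mathbb Z)\ge ct^{-1/k}$ for all integers $t\ge1$. Put $Q=\operatorname{diag}(e^{2\pi\mathrm i\omega_j})$ and $u_t=k^{-1/2}Q^t(1,\dots,1)$ for $t\in\mathbb Z$. For some $\beta>0$, these unit vectors satisfy
$$\|u_s-u_t\|\ge\beta|s-t|^{-1/k}\qquad(s\ne t).\tag{5.3}$$
Since $Q$ is an isometry, $u_{-1}$ is a cluster point of $(u_n)_{n\in\mathbb N}$. We can thus choose integers $-1=n_0<n_1<n_2<\cdots$ such that the numbers $\varepsilon_i=\beta(n_i+1)^{-1/k}$, $i\ge1$, satisfy
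$$\varepsilon_{i+1}\le\varepsilon_i/2\quad\text{and}\quad\|u_{n_{i+1}}-u_{-1}\|\le\varepsilon_i/2.$$
Put $\rho_i=1+\varepsilon_i^2/8$, and define
$$C_i=\{x\mid\langle x\mid u_{n_i}\rangle\le\rho_{i+1}\},\qquad C=\bigcap_{i\ge1}C_i,\qquad R_A=-Q,\qquad x_0=\rho_1u_0.$$
Then (5.1) reads $x_{n+1}=QP_Cx_n$.

Let $n_{j-1}<n\le n_j$. We claim that $\rho_ju_n\in C_i$ unless $i=j$ and $n=n_j$. For $i<j$, this holds because $\rho_j\le\rho_{i+1}$. For $i=j$ and $n<n_j$, (5.3) gives $\|u_n-u_{n_i}\|\ge\varepsilon_j$. For $i>j$,
$$\|u_n-u_{n_i}\|\ge\|u_n-u_{-1}\|-\varepsilon_{i-1}/2\ge\varepsilon_j/2.$$
In the last two cases, $\langle\rho_ju_n\mid u_{n_i}\rangle\le\rho_j(1-\varepsilon_j^2/8)\le1$, which proves the claim.

The projection of $\rho_ju_{n_j}$ onto $C_j$ is $\rho_{j+1}u_{n_j}$. This point lies between $0$ and $\rho_ju_{n_j}$, hence in every other $C_i$, so it is also the projection onto $C$. By induction, $x_n=\rho_ju_n$ for $n_{j-1}<n\le n_j$. Therefore
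$$\|J_Bx_{n_j}\|=\frac{\rho_j-\rho_{j+1}}2\ge\frac{3\beta^2}{64}\,(n_j+1)^{-2/k}.\qquad\square$$

The optimal Peaceman-Rachford exponent thus lies between $a_d$ and $2/\lfloor d/2\rfloor$, and both are $4/d+O(d^{-2}\log d)$. It tends to $0$ as the dimension grows, although the errors are square-summable in every dimension.

## 6 Forward-backward splitting

Let $A$ be maximal monotone on $\mathbb R^d$, let $\beta B$ be firmly nonexpansive for some $\beta>0$, and let $z$ be a zero of $A+B$. For $\gamma\in\,]0,2\beta[$ and $\lambda\in\,]0,1]$, consider the iteration [2, section 6]
$$x_{n+1}=x_n+\lambda\big(J_{\gamma A}(x_n-\gamma Bx_n)-x_n\big).\tag{6.1}$$

**Corollary 6.1** *There is a constant $K'$, depending only on $d$, $\beta$, $\gamma$, and $\lambda$, such that*
$$(\forall n\ge1)\quad\|Bx_n-Bz\|\le K'\|x_0-z\|\,n^{-(1+a_d)/4}.$$
*For $\beta=\gamma=\lambda=1$, the optimal exponent in such a bound is $1/4+1/d+O(d^{-3/2})$. This remains true if $B$ is required to be the gradient of $d_C^2/2$ for a half-space $C$.*

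*Proof.* By [2, Lemma 2.3], (6.1) is Algorithm 1.1 with $T_1=J_{\gamma A}$, $T_2=\mathrm{Id}-\gamma B$, and $D_2=\gamma B$. Corollary 3.3 gives the upper bound. Conversely, given a test problem from Theorem 4.6, define $A$ by $J_A=T_1$ and put $B=\mathrm{Id}-P_C$. Then (6.1) iterates $T_1P_C$, and $\|Bx_n-B0\|=d_C(x_n)$. □

**Remark 6.2** We have determined the optimal exponents to first order in $1/d$; their exact values for a given $d$ are not obtained. Except in Theorem 5.3, the examples depend on $n$, so they limit uniform bounds and not the asymptotic rate of an individual problem. Finally, the operators $A$ in our examples contain rotations and are not subdifferentials. The examples therefore show that the gap noted in [4, 5] is real for worst-case bounds on monotone inclusions, but they do not decide the case of two convex functions considered in [4]. For background on that case, and on the methods of section 5, see also [7].
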